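# The High-Dimensional Limit of Maximum Likelihood for Joint and Individual Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic JIVE (ProJIVE) integrates several datasets by maximizing one Gaussian likelihood over joint and individual components. The likelihood is not concave, and no closed form for its maximizer is known. We determine the limiting behavior of the global maximizer when the numbers of features are proportional to the number of subjects, the noise is Gaussian, and the signal strengths, ranks and number of datasets are fixed. The normalized likelihood ratio converges to the value of an explicit finite-dimensional problem, whose solutions give the limit points of the angles between true and estimated scores and loadings. The fitted ranks may be wrong, components may be partially shared, and the scores need not be Gaussian. The noise may be isotropic within datasets or, if the loadings are spread over many features, diagonal.

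We use the limit to compare ProJIVE with angle-based JIVE (AJIVE). With correct ranks, linearly independent loadings and all signals strong, the leading error of ProJIVE is a harmonic mean where that of AJIVE is an arithmetic mean. In contrast, in a correctly specified model with one wide dataset and a very strong joint signal in a second dataset, the accuracy of ProJIVE jumps at an explicit threshold. Below it, joint signal leaks into the individual component, and ProJIVE can be much less accurate than AJIVE.

## 1 Introduction

Data integration methods look for structure in several sets of features measured on the same subjects. Joint and Individual Variation Explained (JIVE) splits each dataset into a term whose scores are common to all datasets, a term of its own, and noise, and it fits these by least squares (Lock et al., 2013). AJIVE runs principal component analysis (PCA) on each dataset and then extracts the directions on which the score spaces nearly agree (Feng et al., 2018). Other methods allow components shared by only some datasets (Klami et al., 2015; Gaynanova and Li, 2019).

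Murden et al. (2026) proposed ProJIVE, a multi-block version of probabilistic PCA (Tipping and Bishop, 1999) fitted by maximum likelihood. They argued that estimating all components together can be more accurate than estimating them in stages, and they supported this by simulation. This manuscript asks how accurate the maximum likelihood estimator (MLE) is, and when that argument holds.

Most existing theory concerns spectral estimators. Yang and Ma (2025) and Li and Lyu (2025) give error rates for AJIVE and its weighted versions, and Song et al. (2026) give a minimax-optimal estimator for two datasets. With dimensions proportional to the sample size, Baharav et al. (2025) find the exact accuracy of the SVD of the stacked data and of the stacked singular vectors. Kim and Jung (2026) study the alignment of blockwise singular vectors, and Du et al. (2026) and Yang et al. (2026) find sharp spectral thresholds for correlated spiked models. Likelihood theory is available in regimes where the scores can be estimated consistently, both for factor analysis (Bai and Li, 2012) and for block-structured models with scores treated as parameters (Cui and Xu, 2026).

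When signal and noise are of the same order, the estimator stays a fixed distance from the truth and local expansions do not apply. For probabilistic PCA this is no obstacle, because the MLE is an eigenspace and spiked random matrix theory describes it (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). To our knowledge, no exact description has been available for likelihood or least-squares fits that contain both joint and individual components. We give one for Gaussian noise and fixed ranks.

Our argument has three sources. The free-energy form of the EM algorithm (Neal and Hinton, 1998) turns the likelihood into a function of quadratic forms in the scores. We bound these forms with the formula of Lehner (1999) and an inequality of Bandeira et al. (2023). We attain the bound with a tree-indexed version of the bidiagonalization of a Gaussian matrix (Silverstein, 1985), which imitates the Fock space behind Lehner's formula. Related variational formulas describe the spectral edges of block Wishart matrices (Montanari and Saeed, 2026). The likelihood requires more than an edge, since both the Gram matrix of the scores and their overlap with the truth must be prescribed.

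Section 2 describes the model and states the limit theorem. Section 3 derives a recovery threshold and two comparisons with AJIVE. Section 4 discusses limitations. The Supporting Information contains all proofs.

## 2 Methods

### 2.1 The data and the fitted model

Let $X_k$ be the $p_k\times n$ data matrix of block $k=1,\dots,K$, divided by $\sqrt n$, and let $X$ stack the blocks. We assume

$$X_k=D_{0k}^{1/2}(\Lambda_kZ^\top+G_k),\qquad p_k/n\to\gamma_k\in(0,\infty),\qquad \Lambda_k^\top\Lambda_k\to\Theta_k. \tag{1}$$

Here $Z\in\mathbb R^{n\times r_0}$ holds the true scores and $Z^\top Z=I$. The entries of $G_1,\dots,G_K$ are independent $N(0,1/n)$, and $K$ and $r_0$ are fixed. The matrices $\Theta_k\succeq0$ are arbitrary. We treat $Z$ and $\Lambda_k$ as deterministic. Conditioning and orthonormalizing covers i.i.d. scores with finite variance that are independent of the noise.

The fitted model has a fixed number $r$ of components. Block $k$ uses $r_k\ge1$ of them, selected by a matrix $E_k$ consisting of $r_k$ columns of $I_r$, and every component is used by some block. Write $A_{[k]}=E_k^\top AE_k$. The fitted covariance is $C=WW^\top+D$, where $W$ stacks the matrices $W_kE_k^\top$ with $W_k\in\mathbb R^{p_k\times r_k}$.

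In the *ProJIVE structure*, $r_J\ge1$ joint components are used by all blocks, and $r_{Ik}\ge0$ individual components are used by block $k$ alone. Other choices of $E_k$ give partially shared models. We allow either of two noise specifications.

(i) *Isotropic noise.* Both $D_{0k}$ and the $k$th block of $D$ are multiples of the identity.

(ii) *Diagonal noise.* Both are positive diagonal matrices, and the largest row norm of each $\Lambda_k$ tends to zero.

The MLE is equivariant under the corresponding rescalings, so we set $D_{0k}=I$. The matrix $D$ is still estimated. The log-likelihood and normalized likelihood ratio are

$$\ell(W,D)=-\frac n2\{\log|2\pi C|+\operatorname{tr}(C^{-1}XX^\top)\},\qquad \mathrm{LR}_n=\frac2n\Big\{\sup_{W,D}\ell(W,D)-\sup_D\ell(0,D)\Big\}.$$

As in ProJIVE, scores are estimated by their conditional means. The conditional covariance and the conditional means divided by $\sqrt n$ are

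$$V=(I+W^\top D^{-1}W)^{-1},\qquad U=X^\top D^{-1}WV. \tag{2}$$

The matrices $m=Z^\top U$ and $R=U^\top U$ determine all angles between true and estimated scores.

### 2.2 The limit of the likelihood

For $m\in\mathbb R^{r_0\times r}$, $R\succeq m^\top m$ and $\Sigma\succ0$, define

$$Q=R-m^\top m,\qquad B_k=(m^\top\Theta_km+\gamma_kR)_{[k]}.$$

Let $\mathcal C(\Sigma)$ be the set of $r\times r$ matrices $\chi\succ0$ such that $\chi_{[k]}\prec\Sigma_{[k]}$ for all $k$, and put $N_k=(\Sigma_{[k]}-\chi_{[k]})^{-1}$. Define

$$H(m,R,\Sigma)=\inf_{\chi\in\mathcal C(\Sigma)}\Big\{\operatorname{tr}(Q\chi^{-1})+\sum_k\operatorname{tr}(B_kN_k)\Big\}. \tag{3}$$

This is a convex minimization. For $V\succ0$ and $\Sigma=R+V$, let

$$\mathcal P(m,R,V)=H(m,R,\Sigma)+\log|V|-\operatorname{tr}\Sigma+r. \tag{4}$$

**Theorem 1.** *Assume (1) and either noise specification, with any fitted ranks and sharing structure. The function $\mathcal P$ attains its maximum $\mathcal P^*$ on a compact set $\mathcal M$. At each point of $\mathcal M$, the infimum in (3) is attained at a unique $\chi$. Almost surely:*

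1. *$\mathrm{LR}_n\to\mathcal P^*$.*
2. *An MLE $(\hat W,\hat D)$ exists for all large $n$, and every sequence of MLEs satisfies $\|\hat D-I\|\to0$.*
3. *The distance from $(Z^\top\hat U,\hat U^\top\hat U,\hat V)$ to $\mathcal M$ tends to zero.*
4. *Along any subsequence on which this triple converges to $(m,R,V)$,*
$$\Lambda_k^\top\hat W_k\to\Theta_kmE_kN_k,\qquad \hat W_k^\top\hat W_k\to N_kB_kN_k .$$

Web Appendix A gives the proof. Item 1 replaces a random optimization in order $n$ variables by a deterministic one whose size depends only on the ranks. Item 2 says that the noise variances are estimated consistently even if the ranks are wrong. Items 3 and 4 give the accuracy of the scores and loadings. Any angle that is constant on $\mathcal M$ converges along the whole sequence.

### 2.3 Connections with previous models

(i) *Probabilistic PCA.* Take $K=r=r_0=1$ and $\Theta_1=\theta$. Then $\Sigma=1$ on $\mathcal M$ (Web Appendix B), and

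$$\mathcal P=\Big(\sqrt{R-m^2}+\sqrt{\theta m^2+\gamma R}\Big)^2+\log(1-R).$$

The maximizer has $m^2/R=(\theta^2-\gamma)_+/(\theta^2+\theta)$. This is the known squared cosine for the leading score (Benaych-Georges and Nadakuditi, 2012).

(ii) *Least-squares JIVE.* For the ProJIVE structure, the estimator of Lock et al. (2013) maximizes $\sum_k\|X_kUE_k\|_F^2$ subject to $(U^\top U)_{[k]}=I$ for all $k$. The same function $H$ describes it.

**Corollary 1.** *Assume (1) with $D_{0k}=I$. Almost surely, the JIVE maximum converges to the maximum of $H(m,R,I)$ over $R\succeq m^\top m$ with all $R_{[k]}=I$. Every limit point of $(Z^\top U,U^\top U)$ along JIVE solutions attains this maximum.*

## 3 Accuracy of the estimated scores

This section assumes the conditions of Theorem 1 and fits the ProJIVE structure. AJIVE estimates the joint score space by the top $r_J$ eigenvectors of $\sum_k\hat P_k$, where $\hat P_k$ projects onto the top $r_k$ right singular vectors of $X_k$. In Sections 3.2 and 3.3 the signal depends on a parameter $t$. We write $a\leadsto b$ when $\limsup_n|a-b|$ is almost surely bounded by a constant that tends to zero as $t\to\infty$.

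### 3.1 The recovery threshold

**Theorem 2.** *Suppose that $\|\sum_k\Theta_k\|\le(\sum_k\gamma_k)^{1/2}$, and that $\|\Theta_k\|\le\gamma_k^{1/2}$ for every $k$ with $r_{Ik}\ge1$. Then $Z^\top\hat U\to0$ almost surely. If any of these inequalities fails, then $\liminf_n\|Z^\top\hat U\|>0$ almost surely.*

Web Appendix B gives the proof. Thus ProJIVE finds some signal exactly when PCA does so on the stacked data or on a block with a fitted individual component. Simultaneous estimation does not lower this threshold, whereas reweighting the blocks can (Baharav et al., 2025).

### 3.2 Strong signals

Let $\delta^2$ be the sum of the squared sines of the principal angles between the true and estimated joint score spaces.

**Theorem 3.** *Suppose $K\ge2$, the ranks are correct, and $\Theta_k=tE_k\Omega_kE_k^\top$ with fixed $\Omega_k\succ0$. Let $\Delta_k$ be the $r_J\times r_J$ joint block of $\Omega_k^{-1}$. Then*

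$$t\,\delta^2_{\mathrm{ProJIVE}}\leadsto\operatorname{tr}\Big\{\Big(\sum_k\Delta_k^{-1}\Big)^{-1}\Big\},\qquad t\,\delta^2_{\mathrm{AJIVE}}\leadsto\frac1{K^2}\sum_k\operatorname{tr}\Delta_k .$$

*The first limit is strictly smaller unless $\Delta_1=\dots=\Delta_K$, in which case they are equal.*

Web Appendix C gives the proof. If the loadings were known, $\Delta_k/t$ would be the error covariance of the least-squares joint score from block $k$. ProJIVE therefore combines blocks by inverse variance, and AJIVE weights them equally.

As an informal check, consider the simulations of Murden et al. (2026) with $r_J=1$, $p_1=20$ and $p_2=200$. When half of each block's variation is joint, their design gives $t/\Delta_k\approx36$ and $396$. Theorem 3 then suggests $\delta\approx0.048$ for ProJIVE and $0.087$ for AJIVE, and they report $0.05$ and $0.09$. When the joint share in the second block falls to $0.1$, the values are about $36$ and $30.5$. Both predictions become $0.123$, and they report $0.12$ for both methods.

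### 3.3 A discontinuous transition

Take $K=2$, $r_J=r_{I1}=1$ and $r_{I2}=0$, and let these ranks be correct. List the joint score first and set

$$\Theta_1=\operatorname{diag}(t,\beta),\qquad\Theta_2=\operatorname{diag}(\theta,0),\qquad\beta>\sqrt{\gamma_1},\qquad\sqrt{\gamma_2}<\theta<\frac{\gamma_2}{1+\sqrt{\gamma_1}}. \tag{5}$$

For large $t$, each component is above the PCA threshold in every block where it appears. As $t\to\infty$, PCA of the first block alone recovers the joint score. Define

$$h(x)=x-\log(1+x),\qquad\xi=\frac{\gamma_2}\theta-1,\qquad\omega=\frac{\xi^2-\gamma_1}{\gamma_2}\in(0,1).$$

**Theorem 4.** *Assume (5). There is a unique $\beta_*>\sqrt{\gamma_1}$ satisfying*

$$h(\beta_*)+h(\gamma_1/\beta_*)=2h(\xi)-\frac{\xi^2-\gamma_1}{1+\xi}.$$

1. *If $\beta>\beta_*$, then $1-\delta^2_{\mathrm{ProJIVE}}\leadsto1$.*
2. *If $\beta<\beta_*$, then*
$$1-\delta^2_{\mathrm{ProJIVE}}\leadsto\frac{1-\omega}{1+\omega\theta/\gamma_2}.$$
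*In the same limit, both fitted scores are orthogonal to the true individual score, and the fitted individual score has nonzero correlation with the true joint score.*
3. *In either case,*
$$1-\delta^2_{\mathrm{AJIVE}}\leadsto\frac12+\frac12\Big(\frac{\theta^2-\gamma_2}{\theta^2+\theta}\Big)^{1/2}.$$

Web Appendix D gives the proof. For example, take $\gamma_1=1$ and $\gamma_2=100$, the aspect ratios in the example of Feng et al. (2018), and let $\theta=12.5$. The squared cosine for ProJIVE jumps from $0.49$ to $1$ at $\beta_*\approx5.7$, while that for AJIVE stays at $0.79$. The limit in item 2 can be made arbitrarily small by taking $\gamma_2$ large and $\theta$ near $\sqrt{\gamma_2}$. The limit in item 3 always exceeds $1/2$.

The first block only requires the true joint score to lie in the span of the two fitted scores. The fitted joint score is then free to follow noise in the wide block, provided that the individual component is spent on cancelling that noise. The likelihood prefers this exchange when $\beta<\beta_*$. Murden et al. (2026) showed that linearly dependent loadings allow joint signal to leak into the individual term. Here leakage occurs with orthogonal loadings, in an identifiable model.

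## 4 Discussion

We have described the global MLE for multi-block factor models with Gaussian noise and fixed ranks in the proportional regime. The description confirms the advantage of ProJIVE over AJIVE for strong signals of unequal quality. It also shows that simultaneous estimation has a cost: the accuracy of the joint scores can depend discontinuously on the strength of an unrelated individual component.

The results have several limitations. They concern the global maximizer, and we do not claim that EM reaches it. If $\mathcal M$ contains inequivalent points, Theorem 1 does not say which one is selected. Theorems 3 and 4 are iterated limits in which $n$ grows first, and we give no finite-sample rates. Natural next steps are non-Gaussian noise and the fluctuations of $\mathrm{LR}_n$, which would be needed to calibrate tests of the ranks.

---

# Supporting Information

## Web Appendix A: Proofs of Theorem 1 and Corollary 1

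Limits in $n$ are almost sure. We use the standard Gaussian facts that $\|X_k\|=O(1)$ and $\|X_k\|_F^2/p_k\to1$.

### A.1 The likelihood as a function of the scores

Let $x_j$ and $w_j$ be the rows of $X$ and $W$, written as columns, and let $d_j=D_{jj}$. For $U\in\mathbb R^{n\times r}$ and $V\succ0$, put $\Sigma=U^\top U+V$. Completing the square and applying the Woodbury identity shows that $-\log|C|-\operatorname{tr}(C^{-1}XX^\top)$ equals

$$\max_{U,V}\Big\{-\sum_j\Big[\log d_j+\frac{\|x_j\|^2-2w_j^\top U^\top x_j+w_j^\top\Sigma w_j}{d_j}\Big]+\log|V|-\operatorname{tr}\Sigma+r\Big\}.$$

The unique maximizer is (2).

We maximize over $(W,D)$ first. For $j$ in block $k$, let

$$a_j=x_j^\top UE_k\Sigma_{[k]}^{-1}E_k^\top U^\top x_j,\qquad T_n(U,\Sigma)=\sum_ja_j=\sum_k\|X_kUE_k\Sigma_{[k]}^{-1/2}\|_F^2 .$$

The optimal loadings are $W_k=X_kUE_k\Sigma_{[k]}^{-1}$. The optimal $d_j$ is $\|x_j\|^2-a_j>0$ for diagonal noise and its block average for isotropic noise. Hence $\mathrm{LR}_n=\sup F_n$, where

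$$F_n(U,V)=f_n+\log|V|-\operatorname{tr}\Sigma+r$$

and, in the two cases respectively,

$$f_n=-\sum_j\log\Big(1-\frac{a_j}{\|x_j\|^2}\Big),\qquad f_n=-\sum_kp_k\log\Big(1-\frac{\sum_{j\in k}a_j}{\|X_k\|_F^2}\Big).$$

Maximizers of $F_n$ correspond to MLEs through (2). Since $T_n\le r\sum_k\|X_k\|^2$, isotropic noise gives $f_n=T_n+o(1)$. Diagonal noise gives $f_n\ge T_n-o(1)$, because in that case $\max_j|\|x_j\|-1|\to0$. Both statements are uniform in $(U,V)$.

### A.2 Upper bound for the quadratic forms

For a set $L$ of rows, let $\Pi^L$ project onto the orthogonal complement of the span of the columns of $Z$ and the vectors $x_j$, $j\in L$. In the next two lemmas, the matrix $\Sigma$ defining $a_j$ can be any positive definite matrix.

**Lemma 1.** *Almost surely, the following holds along every subsequence. Choose $U$, $\Sigma_n$ and $L$, possibly depending on the data, with $|L|\le n^{1/12}$ and*

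$$Z^\top U\to m,\qquad U^\top U\to R,\qquad U^\top\Pi^LU\to Q',\qquad\Sigma_n\to\Sigma\succ0 .$$

*Then, for every $\chi\in\mathcal C(\Sigma)$,*

$$\limsup\sum_{j\notin L}a_j\le\operatorname{tr}(Q'\chi^{-1})+\sum_k\operatorname{tr}(B_kN_k).$$

*If the sum converges to the right side, then the optimal loadings $W_k$, with the rows in $L$ set to zero, satisfy the limits in item 4 of Theorem 1.*

*Proof.* Let $\mathcal A_i$ be symmetric $d\times d$ matrices that are orthogonal in the trace inner product, and let $g_i$ be independent standard normals. Put $\sigma^2=\|\sum_i\mathcal A_i^2\|$ and $v=\max_i\|\mathcal A_i\|_F$. For each $\mathcal Y\succ0$ and $u\ge0$, with probability at least $1-e^{-u^2}$,

$$\sum_ig_i\mathcal A_i\preceq\mathcal Y^{-1}+\sum_i\mathcal A_i\mathcal Y\mathcal A_i+c\{(v\sigma)^{1/2}(\log d)^{3/4}+vu\}I, \tag{A.1}$$

where $c$ is universal. To see this, take $\mathcal A_0=-\mathcal Y^{-1}-\sum_i\mathcal A_i\mathcal Y\mathcal A_i$. Theorem 2.1 of Bandeira et al. (2023) places the spectrum of $\mathcal A_0+\sum_ig_i\mathcal A_i$ within the stated error of the spectrum of its free model. That model is nonpositive by Lehner's formula (their Lemma 2.4, applied after adding a large multiple of $I$).

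Fix $L$ and condition on its rows. On the space of tuples $(U,W_1,\dots,W_K)$, consider the quadratic form $2\sum_k\operatorname{tr}(W_k^\top G_kUE_k)$, with the rows of $G_k$ in $L$ set to zero. The coefficient $\mathcal A$ of entry $(j,i)$ of $\sqrt n\,G_k$ sends the tuple to $n^{-1/2}e_ie_j^\top W_kE_k^\top$ in the $U$ slot and $n^{-1/2}e_je_i^\top UE_k$ in the $W_k$ slot. These coefficients are orthogonal, with $v^2\le2r/n$ and $\sigma=O(1)$.

Let $\Pi_k$ project onto the complement of the column space of $\Lambda_k$. For fixed $\chi\succ0$ and $N_k'\succ0$, let $\mathcal Y$ act by

$$U\mapsto\Pi^LU\chi+\sqrt n(I-\Pi^L)U,\qquad W_k\mapsto\Pi_kW_kN_k'+\sqrt n(I-\Pi_k)W_k .$$

The projections $I-\Pi^L$ and $I-\Pi_k$ have rank $O(n^{1/12})$. Hence, up to $o(1)$ in operator norm, $\sum\mathcal A\mathcal Y\mathcal A$ multiplies $U$ on the right by $\sum_k\gamma_kE_kN_k'E_k^\top$, and multiplies the rows of $W_k$ outside $L$ by $\chi_{[k]}$. For $W_k$ vanishing on $L$, (A.1) with $u=n^{1/4}$ gives

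$$\begin{aligned}2\sum_k\operatorname{tr}(W_k^\top G_kUE_k)\le{}&\operatorname{tr}(U^\top\Pi^LU\chi^{-1})+\sum_k\gamma_k\operatorname{tr}\{(U^\top U)_{[k]}N_k'\}\\&+\sum_k\operatorname{tr}\{W_k^\top\Pi_kW_kN_k'^{-1}+W_k^\top W_k\chi_{[k]}\}+o(1),\end{aligned} \tag{A.2}$$

uniformly over bounded tuples. The failure probability is at most $e^{-\sqrt n}$, and there are $\exp\{O(n^{1/12}\log n)\}$ choices of $L$. By the Borel–Cantelli lemma, (A.2) holds simultaneously for all $L$ and for each rational $\chi,N_k'$. Continuity extends it to all $\chi,N_k'$.

Now use the loadings in the statement, which are bounded. They satisfy

$$\sum_{j\notin L}a_j=\sum_k\{2\operatorname{tr}(W_k^\top X_kUE_k)-\operatorname{tr}(W_k^\top W_k\Sigma_{[k]})\}+o(1).$$

Pass to a subsequence on which $W_k^\top\Pi_kW_k\to P_k$, and let $\kappa_k(N)=\gamma_k\operatorname{tr}(R_{[k]}N)+\operatorname{tr}(P_kN^{-1})$. Substitute $X_kU=\Lambda_km+G_kU+o(1)$, apply (A.2), and complete the square:

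$$\begin{aligned}\sum_{j\notin L}a_j\le{}&\operatorname{tr}(Q'\chi^{-1})+\sum_k\operatorname{tr}(B_kN_k)+\sum_k\{\kappa_k(N_k')-\kappa_k(N_k)\}\\&-\sum_k\big\|\{(I-\Pi_k)W_k-\Lambda_kmE_kN_k\}N_k^{-1/2}\big\|_F^2+o(1).\end{aligned}$$

Taking $N_k'=N_k$ proves the bound. If the bound is attained, then $(I-\Pi_k)W_k-\Lambda_kmE_kN_k\to0$ and $N_k$ minimizes $\kappa_k$. The latter means $P_k=\gamma_kN_kR_{[k]}N_k$. These two facts give item 4. ∎

### A.3 Attaining the bound

**Lemma 2.** *Fix $m$, $R$ and $\Sigma\succ0$ with $Q\succ0$, and let $\varepsilon>0$. Almost surely, for all large $n$ there is a matrix $U$ with*

$$Z^\top U=m,\qquad R-\varepsilon I\preceq U^\top U\preceq R,\qquad T_n(U,\Sigma)\ge H(m,R,\Sigma)-\varepsilon .$$

*Proof.* Append $r$ orthonormal columns with zero loadings to $Z$, and append the rows $\eta Q^{1/2}$ to $m$, where $\eta>0$ is small. This preserves $B_k$ and multiplies $Q$ by $1-\eta^2$, so the new $H$ is at least $(1-\eta^2)$ times the old one. We may therefore assume that $m$ has full column rank.

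*Coefficients.* The set $\mathcal C(\Sigma)$ is bounded, and the objective in (3) diverges at its boundary because $Q\succ0$ and $B_k\succ0$. At the minimizer,

$$Q=\sum_k\chi E_kN_kB_kN_kE_k^\top\chi . \tag{A.3}$$

Let $S_k=E_kN_kE_k^\top\chi$ and $\mathcal S(A)=\sum_k\gamma_kS_k^\top AS_k$. Then (A.3) reads

$$Q=Q_1+\mathcal S(Q),\qquad Q_1=\sum_kS_k^\top m^\top(\Theta_k+\gamma_kI)mS_k .$$

The $S_k$ have no common null vector, so $Q_1\succ0$. Thus $\mathcal S(Q)\preceq(1-c)Q$ for some $c>0$, and $Q=\sum_{i\ge0}\mathcal S^i(Q_1)$.

Let $\alpha$ range over words in the letters $1,\dots,K$. Set $J_{k,\emptyset}=(\Theta_k+\gamma_kI)^{1/2}$, and $J_{k,\alpha}=\gamma_k^{1/2}I$ for nonempty $\alpha$. Define $u_\emptyset=m$ and $u_{k\alpha}=J_{k,\alpha}u_\alpha S_k$. The words of length $i+1$ contribute $\mathcal S^i(Q_1)$ to $\sum_\alpha u_\alpha^\top u_\alpha$. Therefore

$$\sum_\alpha u_\alpha^\top u_\alpha=R,\qquad\sum_\alpha(u_\alpha^\top J_{k,\alpha}^2u_\alpha)_{[k]}=B_k . \tag{A.4}$$

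*Frames.* Fix a depth $q$. We construct $n\times r_0$ matrices $Z_\alpha$ for $|\alpha|\le q+1$, with $Z_\emptyset=Z$, and $p_k\times r_0$ matrices $Y_{k,\alpha}$ for $|\alpha|\le q$. The columns of the $Z_\alpha$ will be jointly orthonormal, as will those of the $Y_{k,\alpha}$ for each $k$, and

$$X_k^\top Y_{k,\alpha}=Z_\alpha J_{k,\alpha}+Z_{k\alpha}+o(1). \tag{A.5}$$

Write $Z_{(i)}$ and $Y_{k,(i)}$ for the concatenations over words of length $i$. Stage $i=0,\dots,q$ has two steps.

First reveal $X_kZ_{(i)}$, project it off the earlier $Y_{k,\alpha}$, and let $Y_{k,(i)}$ be its orthonormal polar factor. Then reveal $X_k^\top Y_{k,(i)}$, project it off $Z_{(0)},\dots,Z_{(i)}$, concatenate over $k$, and let $Z_{(i+1)}$ be the polar factor.

At each step, the restriction of $G_k$ to the complements of the revealed left and right subspaces is conditionally Gaussian with variance $1/n$ in each coordinate, independently over $k$. Only boundedly many directions have been removed. The Gram matrix in the first step therefore tends to $\Theta_k+\gamma_kI$ if $i=0$ and to $\gamma_kI$ otherwise. The Gram matrix in the second step tends to $I$. Finally, $Y_{k,(i)}^\top X_kZ_{(i')}=0$ for $i'<i$ by construction. This proves (A.5).

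*Evaluation.* Put $U=\sum_{|\alpha|\le q+1}Z_\alpha u_\alpha$. By (A.5),

$$Y_{k,\alpha}^\top X_kUE_k\to(J_{k,\alpha}u_\alpha+u_{k\alpha})E_k=J_{k,\alpha}u_\alpha E_kN_k\Sigma_{[k]} .$$

Bessel's inequality and (A.4) give a lower bound for $\liminf_nT_n$ that tends, as $q\to\infty$, to

$$\sum_k\operatorname{tr}(B_kN_k\Sigma_{[k]}N_k)=\sum_k\operatorname{tr}(B_kN_k)+\sum_k\operatorname{tr}(N_kB_kN_k\chi_{[k]}).$$

By (A.3), this equals $H$. Also $U^\top U$ increases to $R$. Taking $q$ large completes the proof. ∎

### A.4 A monotonicity property of the limit

With diagonal noise, the scores could align with a few individual features. The next lemma will show that this lowers the likelihood. For $A\succeq0$, let $H_A$ denote (3) with $Q$ replaced by $R-m^\top m-A$.

**Lemma 3.** *Fix $m$ and $\Sigma$. For $A\succeq0$ with $m^\top m+A\prec\Sigma$, let*

$$\varphi(A)=\sup\{H_A(m,R,\Sigma)+\log|\Sigma-R|:\ m^\top m+A\preceq R\prec\Sigma\}.$$

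*The supremum is attained at a unique $R$, and this $R$ satisfies $R\succ m^\top m+A$. For any nonzero $A\succeq0$, the function $\varphi(\tau A)-\log|\Sigma-\tau A|$ is strictly decreasing on the interval of $\tau\ge0$ where $m^\top m+\tau A\prec\Sigma$.*

*Proof.* Define

$$\mathcal L(R,\chi)=\operatorname{tr}\{(R-m^\top m-A)\chi^{-1}\}+\sum_k\operatorname{tr}(B_kN_k)+\log|\Sigma-R| .$$

Put $\Gamma=\sum_k\gamma_kE_kN_kE_k^\top\succ0$ and $M=\chi^{-1}+\Gamma$. The terms involving $R$ are $\operatorname{tr}(RM)+\log|\Sigma-R|$. Over all symmetric $R\prec\Sigma$, they have the unique maximizer $R_\chi=\Sigma-M^{-1}$. Moreover,

$$\mathcal L(R_\chi,\chi)\ge\operatorname{tr}\{(\Sigma-m^\top m-A)M\}-\log|M|-r .$$

The right side diverges at the boundary of $\mathcal C(\Sigma)$, where $\|M\|\to\infty$. So $\mathcal L(R_\chi,\chi)$ has an interior minimizer $\chi$. There (A.3) holds with $R=R_\chi$ and $Q=R-m^\top m-A$.

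Since $M^{-1}\prec\chi$, we have $B_k\succeq\gamma_kR_{[k]}\succ\gamma_kN_k^{-1}$. Equation (A.3) then gives $Q\succeq\chi\Gamma\chi\succ0$. Hence $R$ is feasible and $\mathcal L(R,\cdot)$ is convex, so $(R,\chi)$ is a saddle point. This proves the first assertion and shows that $\varphi(A)=\min_\chi\mathcal L(R_\chi,\chi)$. It also gives

$$\Sigma-A\succeq M^{-1}+Q\succeq M^{-1}+\chi\Gamma\chi=\chi+\chi\Gamma M^{-1}\Gamma\chi\succ\chi . \tag{A.6}$$

As a minimum of nonincreasing affine functions of $\tau$, the function $\varphi(\tau A)$ is concave, nonincreasing and hence continuous on the stated interval. Its right derivative is at most $-\operatorname{tr}(A\chi_\tau^{-1})$, where $\chi_\tau$ is the minimizer. By (A.6), this is strictly less than $-\operatorname{tr}\{A(\Sigma-\tau A)^{-1}\}$, which is the derivative of $\log|\Sigma-\tau A|$. ∎

### A.5 Proof of Theorem 1

*The limiting problem.* When $\Sigma=R+V$, taking $\chi=\Sigma/2$ shows that $H$ is bounded. It is upper semicontinuous as an infimum of continuous functions. The remaining terms of (4) have compact superlevel sets, so $\mathcal M$ is nonempty and compact. Lemma 3 with $A=0$ gives $Q\succ0$ on $\mathcal M$. There the objective in (3) is strictly convex and has a unique minimizer.

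*Lower bound.* Apply Lemma 2 at a point of $\mathcal M$, and evaluate $F_n$ at $(U,\Sigma-U^\top U)$. By Section A.1, $\liminf\mathrm{LR}_n\ge\mathcal P^*$.

*Separating individual features.* For isotropic noise take $L=\emptyset$. For diagonal noise, let $\eta_n$ be $n^{-1/4}$ plus the largest row norm of the $\Lambda_k$. Gaussian tail bounds give, uniformly in $i$ and $j$,

$$|x_i^\top x_j-1\{i=j\}|+\|Z^\top x_j\|=O(\eta_n).$$

Given $(U,V)$, let $L$ index the $\nu_n=\lfloor\eta_n^{-1/3}\rfloor$ largest $a_j$. Note that $\nu_n\to\infty$ and $\nu_n\le n^{1/12}$. Outside $L$ we have $a_j=O(1/\nu_n)$, so those rows contribute $\sum_{j\notin L}a_j+o(1)$ to $f_n$.

Let $X_L$ contain the rows in $L$, and let $A_n=U^\top X_L^\top(X_LX_L^\top)^{-1}X_LU$, with $A_n=0$ if $L$ is empty. Since $E_k\Sigma_{[k]}^{-1}E_k^\top\preceq\Sigma^{-1}$, Hadamard's inequality gives

$$\prod_{j\in L}(\|x_j\|^2-a_j)\ge|X_L(I-U\Sigma^{-1}U^\top)X_L^\top|=|X_LX_L^\top|\,\frac{|\Sigma-A_n|}{|\Sigma|}.$$

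Both $\log|X_LX_L^\top|$ and $\sum_{j\in L}\log\|x_j\|^2$ are $O(\nu_n^2\eta_n)=o(1)$. Under either noise specification, therefore, uniformly in $(U,V)$,

$$F_n\le\sum_{j\notin L}a_j+\big[\log|V|-\log|\Sigma-A_n|\big]+\big[\log|\Sigma|-\operatorname{tr}\Sigma+r\big]+o(1). \tag{A.7}$$

The sum is bounded, and both brackets are nonpositive.

*Limit points.* Consider any subsequence of pairs $(U,V_n)$ with $F_n\ge\mathcal P^*-o(1)$. Both brackets in (A.7) are then bounded below. The second keeps $\Sigma_n$ in a compact set of positive definite matrices. Pass to a subsequence on which $(Z^\top U,U^\top U,V_n,A_n)\to(m,R,V,A)$.

Since $V_n\preceq\Sigma_n-A_n$, every $v\ne0$ satisfies

$$\frac{|V_n|}{|\Sigma_n-A_n|}\le\frac{v^\top V_nv}{v^\top(\Sigma_n-A_n)v}.$$

A common null vector of $V$ and $A$ would send the first bracket to $-\infty$. Hence $V+A\succ0$. Also $\|X_LZ\|\to0$, so $U^\top\Pi^LU\to R-m^\top m-A$. Lemma 1 now gives $\limsup\sum_{j\notin L}a_j\le H_A(m,R,\Sigma)$.

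For $0<\tau<1$, let $R_\tau=R-(1-\tau)A$. Then $m^\top m+\tau A\preceq R_\tau\prec\Sigma$. Because $R_\tau\succeq\tau R$, we have $H_{\tau A}(m,R_\tau,\Sigma)\ge\tau H_A(m,R,\Sigma)$. Adding $(1-\tau)A_n$ to both matrices in the first bracket of (A.7) can only increase that bracket. It follows that

$$\mathcal P^*\le\psi(\tau)+O(1-\tau),\qquad\psi(\tau)=\varphi(\tau A)-\log|\Sigma-\tau A|+\log|\Sigma|-\operatorname{tr}\Sigma+r .$$

By definition, $\psi(0)\le\mathcal P^*$. If $A\ne0$, then $\psi$ is strictly decreasing by Lemma 3, and letting $\tau\uparrow1$ gives a contradiction. Thus $A=0$ and $V\succ0$. Now (A.7) gives $\limsup F_n\le\mathcal P(m,R,V)\le\mathcal P^*$. This proves item 1 and shows that every such limit point lies in $\mathcal M$.

*The remaining items.* For large $n$, all pairs with $F_n\ge\sup F_n-1/n$ must therefore have $U$, $V$ and $V^{-1}$ bounded by a fixed constant. By continuity the supremum is attained, and item 3 follows. For diagonal noise, $A=0$ gives $\|X_LU\|\to0$, so $\max_ja_j\to0$ and $\max_j|\hat d_j-1|\to0$. For isotropic noise, the last limit follows from $T_n=O(1)$. This proves item 2.

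Finally, (A.7) forces $\sum_{j\notin L}a_j\to H(m,R,\Sigma)$, and the rows of $\hat W$ in $L$ tend to zero in norm. Item 4 follows from the equality case of Lemma 1. ∎

### A.6 Proof of Corollary 1

The JIVE objective is $T_n(U,I)$. Lemma 1 with $L=\emptyset$ bounds it by $H(m,R,I)$ along any convergent subsequence.

Conversely, take a feasible $(m,R)$ and a small $\eta>0$. The feasible pair $(\sqrt{1-\eta}\,m,(1-\eta)R+\eta I)$ has $Q\succ0$ and value at least $(1-\eta)H(m,R,I)$. Lemma 2 nearly attains this value with $(U^\top U)_{[k]}\preceq I$. Orthonormalize the joint columns, and then orthonormalize each set of individual columns against them. This gives a feasible $U$ without decreasing the objective. The two bounds prove both assertions. ∎

## Web Appendix B: Proof of Theorem 2

We first show that, for the ProJIVE structure,

$$\Sigma_{[k]}=I\quad\text{for all }k\text{ on }\mathcal M. \tag{B.1}$$

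Suppose an invertible $T$ preserves the column space of every $E_k$. Then $H$ is invariant under $(m,R,V)\mapsto(mT,T^\top RT,T^\top VT)$, as the substitution $\chi\mapsto T^\top\chi T$ shows. If every block using component $b$ also uses component $a$, we may take $T=I+se_ae_b^\top$. Differentiating (4) at $s=0$ gives $\Sigma_{ab}=1\{a=b\}$. Any two components used by one block can be ordered in this way, which proves (B.1). In particular, $\mathcal P=H+\log|V|$ on $\mathcal M$.

Let $\bar\Theta_a$ and $\bar\gamma_a$ be the sums of $\Theta_k$ and $\gamma_k$ over the blocks using component $a$. Let $m_a$ be column $a$ of $m$. Restricting (3) to diagonal $\chi$ and applying Hadamard's inequality to $V$ gives, on $\mathcal M$,

$$\mathcal P\le\sum_a\Big\{\Big(\sqrt{R_{aa}-\|m_a\|^2}+\sqrt{m_a^\top\bar\Theta_am_a+\bar\gamma_aR_{aa}}\Big)^2+\log(1-R_{aa})\Big\}.$$

The two sides are equal at any point where $\Sigma=I$, $R$ is diagonal, and $m$ has at most one nonzero column. Indeed, $Q$ and the $B_k$ are then diagonal, and $(A^{-1})_{aa}\ge1/A_{aa}$ for $A\succ0$.

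Write $m_a=\sqrt\mu\,v$ with $\|v\|=1$. For $R_{aa}>0$, the sum of the two square roots is strictly concave in $\mu$, and its slope at zero has the sign of $v^\top\bar\Theta_av-\bar\gamma_a^{1/2}$.

If $\|\bar\Theta_a\|\le\bar\gamma_a^{1/2}$ for all $a$, the bound at any $m\ne0$ is strictly below a value attained with $m=0$. Otherwise, the best bound with $m=0$ has every $R_{aa}>0$, and it is exceeded by a point with one small nonzero column. So either $m=0$ throughout $\mathcal M$ or $m\ne0$ throughout $\mathcal M$, according to the stated condition. Theorem 1 and the compactness of $\mathcal M$ complete the proof. ∎

## Web Appendix C: Proof of Theorem 3

*ProJIVE.* Here $m$ is square. Let $J$ and $I$ as subscripts denote the joint and individual coordinates. By Theorem 1, it suffices to evaluate

$$\delta^2=\operatorname{tr}\{R_{JJ}^{-1}(Q_{JJ}+m_{IJ}^\top m_{IJ})\}$$

on $\mathcal M$ as $t\to\infty$. Put

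$$\Omega=\sum_kE_k\Omega_kE_k^\top,\qquad l_k=(I-E_kE_k^\top)mE_k,\qquad c_t=t\operatorname{tr}\Omega+\sum_k\gamma_kr_k-r\log t .$$

Condition (B.1) is equivalent to

$$I-m_{[k]}^\top m_{[k]}=(V+Q)_{[k]}+l_k^\top l_k . \tag{C.1}$$

For a lower bound on $\mathcal P^*$, take $V=Q=(t\Omega)^{-1}$ and $l_k=0$. Solve (C.1) by upper triangular Cholesky factors, with joint coordinates first. Their joint blocks agree, so they define one matrix $m=I+O(1/t)$. Since $N_k\succeq I+\chi_{[k]}$ and $\sum_kE_kB_kE_k^\top\succeq(1-o(1))Q^{-1}$, we have $H\ge\sum_k\operatorname{tr}B_k+2r-o(1)$. Also $\sum_k\operatorname{tr}B_k=t\operatorname{tr}\Omega-2r+\sum_k\gamma_kr_k+o(1)$. Thus

$$\mathcal P^*\ge c_t-\log|\Omega|-o(1). \tag{C.2}$$

At a point of $\mathcal M$, use $\chi=Y/t$ in (3), with $Y\succ0$ fixed. This gives

$$\begin{aligned}\mathcal P^*-c_t\le{}&\operatorname{tr}(tQY^{-1})+\log|tV|+\sum_k\operatorname{tr}(m_{[k]}^\top\Omega_km_{[k]}Y_{[k]})\\&-t\sum_k\operatorname{tr}\{\Omega_k(I-m_{[k]}m_{[k]}^\top)\}+o(1).\end{aligned} \tag{C.3}$$

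By (C.1), the subtracted term is at least $ct(\operatorname{tr}V+\operatorname{tr}Q+\sum_k\|l_k\|_F^2)$ for some $c>0$. Take $Y=(2/c)I$ and compare with (C.2). It follows that $tV$, $(tV)^{-1}$, $tQ$ and $t\|l_k\|_F^2$ are bounded.

Because $K\ge2$, each row of $m_{IJ}$ occurs within some $l_k$. Together with (C.1), this shows that $m$ approaches the block diagonal orthogonal matrices. Rotations within the joint components and within each set of individual components preserve $\mathcal M$ and $\delta$, so we may assume $m\to I$. The matrices $I-m_{[k]}m_{[k]}^\top$ and $I-m_{[k]}^\top m_{[k]}$ are then conjugate by a polar factor that tends to $I$.

Along a subsequence, let $tQ\to\bar Q$, $tV\to\bar V$ and $t\sum_k\operatorname{tr}(\Omega_kl_k^\top l_k)\to\lambda\ge0$. We have $\log|\bar V|-\operatorname{tr}(\Omega\bar V)\le-\log|\Omega|-r$. Hence (C.1)–(C.3) imply

$$\operatorname{tr}\{\bar Q(Y^{-1}-\Omega)\}+\operatorname{tr}(\Omega Y)-r\ge\lambda\qquad\text{for all }Y\succ0 .$$

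The left side vanishes at $Y=\Omega^{-1}$. Therefore $\lambda=0$, and the gradient there vanishes, which gives $\bar Q=\Omega^{-1}$. Thus $t\delta^2\to\operatorname{tr}\{(\Omega^{-1})_{JJ}\}$. Taking the Schur complement of the individual coordinates gives $(\Omega^{-1})_{JJ}=(\sum_k\Delta_k^{-1})^{-1}$.

*AJIVE.* Let $Z_k=ZE_k$. The signal singular values of block $k$ are of order $\sqrt t$, and $\|G_k\|=O(1)$. First-order perturbation of the singular subspace gives, in operator norm for large $n$,

$$\hat P_k=Z_kZ_k^\top+\Xi_kZ_k^\top+Z_k\Xi_k^\top+O(1/t),\qquad\Xi_k=(I-Z_kZ_k^\top)G_k^\top\Lambda_kE_k(t\Omega_k)^{-1}.$$

As $n\to\infty$, $Z^\top\Xi_k\to0$ and $\Xi_k^\top\Xi_l\to1\{k=l\}(t\Omega_k)^{-1}$. The matrix $\sum_kZ_kZ_k^\top$ has eigenvalue $K$ on the joint scores $Z_J$, eigenvalue $1$ on the individual scores, and eigenvalue $0$ elsewhere. The top eigenspace of $\sum_k\hat P_k$ is therefore spanned by $Z_J+K^{-1}\sum_k\Xi_{kJ}+O(1/t)$, where $\Xi_{kJ}$ contains the joint columns of $\Xi_k$. This gives the second limit.

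The comparison is the matrix arithmetic–harmonic mean inequality, in which equality holds only when all the matrices are equal. ∎

## Web Appendix D: Proof of Theorem 4

Write $g(x)=x-1-\log x$, $c=\theta+\gamma_2$ and $\lambda_t=(1+t)(1+\gamma_1/t)$.

### D.1 Reduction to three scalars

By (B.1), we may restrict to $\Sigma=I$. Make an orthogonal change of the two fitted coordinates so that $m_{12}=0$ and the fitted joint component has direction $e=(\sqrt{1-s},\sqrt s)^\top$ for some $s\in[0,1]$. Then

$$\mathcal P=\inf_{0\prec\chi\prec I}\Big\{\operatorname{tr}(Q\chi^{-1})+\operatorname{tr}\{B_1(I-\chi)^{-1}\}+\frac{B_2}{1-e^\top\chi e}\Big\}+\log|I-R|,$$

where $B_1=m^\top\Theta_1m+\gamma_1R$ and $B_2=\theta(1-s)m_{11}^2+\gamma_2e^\top Re$. Put $\mu=m_{22}^2$ and $\rho=R_{22}$. For $0\le\mu\le\rho<1$, define

$$\mathcal G(s,\mu,\rho)=\inf_{0<x<1}\Big\{\frac{\rho-\mu}x+\frac{\beta\mu+\gamma_1\rho}{1-x}+\frac{c(1-s)+\gamma_2s\rho}{1-sx}\Big\}+\log(1-\rho).$$

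We claim that as $t\to\infty$, every limit point of $(s,\mu,\rho)$ from $\mathcal M$ maximizes $\mathcal G$.

For a lower bound, fix $(s,\mu,\rho)$ and take $m$ and $R$ diagonal, with

$$R_{11}=1-1/\lambda_t,\qquad m_{11}^2=R_{11}\frac{t^2-\gamma_1}{t^2+t}.$$

As in Web Appendix B, the first diagonal entries of $Q$, $B_1$ and $I-R$ contribute at least

$$\Big(\sqrt{Q_{11}}+\sqrt{(B_1)_{11}}\Big)^2+\log(1-R_{11})=g(\lambda_t).$$

For any $\chi$, the number $x=1/(\chi^{-1})_{22}$ satisfies $\chi\succeq xe_2e_2^\top$. So $\{(I-\chi)^{-1}\}_{22}\ge1/(1-x)$ and $e^\top\chi e\ge sx$. Also $B_2\ge(1-o(1))\{c(1-s)+\gamma_2s\rho\}$. Hence

$$\mathcal P^*\ge g(\lambda_t)+\mathcal G(s,\mu,\rho)-o(1).$$

For an upper bound, take a point of $\mathcal M$. The choice $\chi=t^{-1/2}I$ gives $\mathcal P^*\le tm_{11}^2+O(\sqrt t)$. Since $g(\lambda_t)\sim t$, we get $m_{11}^2\to1$. Then $m^\top m\preceq R\prec I$ gives $m_{21}\to0$, $R_{11}\to1$ and $R_{12}\to0$.

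Now choose $\chi=\operatorname{diag}(1/(1+t),x)$ and apply Hadamard's inequality to $I-R$. For $t\ge\beta$, the first diagonal entries contribute at most $\lambda_tR_{11}+\log(1-R_{11})\le g(\lambda_t)$. Along a convergent subsequence, the other terms tend to the expression defining $\mathcal G$ at $x$. The lower bound rules out $\rho\to1$. Taking the infimum over $x$ proves the claim.

The squared cosines of the fitted joint and individual scores with the true joint score tend, respectively, to

$$\frac{1-s}{1-s+s\rho}\qquad\text{and}\qquad\frac s{s+(1-s)\rho}. \tag{D.1}$$

### D.2 Solution of the scalar problem

Put

$$y=\frac s{1-sx},\qquad M=\frac1x+\frac{\gamma_1}{1-x}+\gamma_2y,\qquad\Psi(s,x)=g(M)+c-c(1-x)y .$$

Note that $c-c(1-x)y=c(1-s)/(1-sx)$. Maximizing $\rho M+\log(1-\rho)$ shows that, for every $x$,

$$\mathcal G(s,\mu,\rho)\le\Psi(s,x)+\mu\Big(\frac\beta{1-x}-\frac1x\Big). \tag{D.2}$$

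For fixed $s$, the function $\Psi$ is strictly convex in $x$ and diverges at both endpoints. Let $x_s$ be its minimizer, which is continuous in $s$. Let $x^*=1/(1+\beta)$ and $\Phi(s)=\Psi(s,\min(x_s,x^*))$. Taking $x=\min(x_s,x^*)$ in (D.2) gives $\mathcal G\le\Phi(s)$.

Equality holds for exactly one pair $(\mu,\rho)$. It requires $\rho=1-1/M$, and it requires the $x$-derivative of the right side of (D.2) to vanish. This determines $\mu\ge0$, with $\mu=0$ when $x_s\le x^*$. Conversely, for this pair the derivative equation makes $(\rho-\mu)/x^2$ positive. The pair is therefore feasible, and $x$ minimizes the convex function defining $\mathcal G$. It remains to maximize $\Phi$.

First consider $\Phi_0(s)=\Psi(s,x_s)\le\Phi(s)$. Its derivative has the sign of $\gamma_2(1-1/M)-c(1-x_s)$. At the endpoints,

$$x_0=\frac1{1+\sqrt{\gamma_1}},\qquad x_1=\frac1{1+\sqrt{\gamma_1+\gamma_2}},$$

and $M=x_s^{-2}$, so the sign is that of $\gamma_2x_s-\theta$. By (5), it is positive at $s=0$ and negative at $s=1$. Thus $\Phi_0$ has an interior maximum. There both partial derivatives of $\Psi$ in the coordinates $(x,y)$ vanish:

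$$\gamma_2\rho=c(1-x),\qquad\rho\Big\{\frac1{x^2}-\frac{\gamma_1}{(1-x)^2}\Big\}=cy,\qquad\rho=1-\frac1M .$$

Dividing the first two equations gives $\gamma_2y=(1-x)/x^2-\gamma_1/(1-x)$, and hence $M=x^{-2}$. The unique solution is

$$x=\frac\theta{\gamma_2}=\frac1{1+\xi},\qquad\rho=1-x^2,\qquad(1-x)y=\omega . \tag{D.3}$$

Its value is

$$\max\Phi_0=c+\gamma_1+2h(\xi)-\frac{\xi^2-\gamma_1}{1+\xi}.$$

Now let $s$ maximize $\Phi$. If $x_s\le x^*$, then $\Phi_0(s)=\Phi(s)\ge\max\Phi_0$. So $s$ is the point (D.3), and $\mu=0$.

If $x_s>x^*$, then $\Phi=\Psi(\cdot,x^*)$ near $s$. This is strictly convex in $y$, and $y$ increases with $s$, so $s\in\{0,1\}$. Since $\beta>\sqrt{\gamma_1}$,

$$\Phi(0)=c+\gamma_1+h(\beta)+h(\gamma_1/\beta).$$

The case $s=1$ requires $\beta>\sqrt{\gamma_1+\gamma_2}$ and has value $\gamma_1+\gamma_2+h(\beta)+h\{(\gamma_1+\gamma_2)/\beta\}$. Because $h'\le1$, we get $\Phi(0)-\Phi(1)\ge\theta-\gamma_2/\beta>0$, which excludes it.

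The maximizer is therefore $s=0$ if $\Phi(0)>\max\Phi_0$, and it is (D.3) with $\mu=0$ if $\Phi(0)<\max\Phi_0$. For $\beta\ge\sqrt{\gamma_1}$, the value $\Phi(0)$ increases strictly from $\Phi_0(0)<\max\Phi_0$ to infinity. The two values cross exactly once, at $\beta_*$.

Substituting into (D.1) gives items 1 and 2. In particular, at (D.3) the first ratio equals

$$\frac{1-\omega}{1-\omega+y\rho}=\frac{1-\omega}{1+\omega x}.$$

There $\mu=0$ and $m_{21}\to0$ give orthogonality to the true individual score, and $s>0$ makes the second ratio positive.

### D.3 AJIVE

Let $z$ be the true joint score and $v$ the leading right singular vector of $X_2$. Then $(z^\top v)^2\to c_2=(\theta^2-\gamma_2)/(\theta^2+\theta)$ (Benaych-Georges and Nadakuditi, 2012). Choose the sign so that $z^\top v\ge0$.

The part of $v$ orthogonal to $z$ is rotation invariant in $z^\perp$ and independent of $X_1$. It is thus asymptotically orthogonal to the range of $\hat P_1$. Moreover, $\|\hat P_1z-z\|\leadsto0$. The top eigenvector of $\hat P_1+vv^\top$ therefore bisects $z$ and $v$ in the limit, and its squared cosine with $z$ tends to $(1+\sqrt{c_2})/2$. This proves item 3. ∎
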